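# A SHORT PROOF OF SELECTION CONSISTENCY FOR THE MAXIMUM RATIO CRITERION, WITH CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu and Dong (2016) select predictors by cutting a ranked list of coordinate test statistics at the largest consecutive ratio. We give a short proof that this rule is consistent under the linear mean, constant variance and coverage conditions, when the dimension and slices are fixed and some but not all predictors are active. The normal equations of least squares replace the Fréchet derivatives of the original proof. For sliced inverse regression, second moments suffice. For directional regression, we assume that the linear residual of each inactive predictor on the other predictors has a finite fourth moment. For sliced average variance estimation, we also assume that its square is not constant. The original proof uses these two conditions without stating them, and we show that the theorem is false if they are omitted. Our argument also gives the null limit of the directional regression statistic whenever its weights are defined.

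*Key words and phrases:* Directional regression, least squares residual, marginal coordinate test, maximum ratio criterion, variable selection.

## 1. Introduction

One often wants to know which predictors matter before committing to a regression model. For a response $Y$ and predictors $\mathbf X=(X_1,\ldots,X_p)^T$, let $\mathbf X_{-i}$ be $\mathbf X$ with its $i$th entry deleted. Call $X_i$ inactive if $Y\perp\!\!\!\perp\mathbf X\mid\mathbf X_{-i}$, and active otherwise. The target of model-free variable selection is the set $\mathcal A$ of active indices.

Cook (2004) tested the hypothesis $i\in\mathcal A^c$ through sliced inverse regression (SIR) (Li (1991)). Shao, Cook, and Weisberg (2007) did so through sliced average variance estimation (SAVE). Yu and Dong (2016) added a test based on directional regression (DR) (Li and Wang (2007)), and proposed a maximum ratio criterion (MRC) that turns any of the three statistics into an estimator of $\mathcal A$. Their main result, Theorem 2, asserts that this estimator is consistent. It rests on the null limit in their Theorem 1. Their proof, the only one we know, differentiates five functionals of the data distribution, applies a von Mises expansion, and draws on the exhaustiveness theorem of Li and Wang (2007).

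We make two contributions. The first is a direct proof of both theorems. Each statistic depends on the predictors through one scalar least squares residual. Orthogonality of residuals then reduces the null behavior to that of an ordinary sample mean, and no derivative has to be computed.

The second is a correction. As printed, the consistency theorem is false for SAVE and DR. Its proof treats each null limit as having finite weights that are not all zero, which the printed hypotheses do not ensure. We prove the theorem in every case where the weights have these properties. For DR we show that finiteness alone is enough, and for SIR neither property needs to be assumed.

Several ingredients have a history. Partialling out is due to Frisch and Waugh (1933) and Lovell (1963). Cook (2004, Theorem 1) expressed the SIR limit through products of residuals, assuming fourth moments. Slice moments of predictor residuals underlie the tests of Yu, Dong, and Zhu (2016) and Ye, Rakshe, and Liang (2024). Replacing squared residuals by squared errors is familiar from tests for heteroscedasticity (Koenker (1981)), and bounding a remainder by a product of two estimation errors is a standard device; see Shah and Peters (2020). Our final comparison of ratios is that of Yu and Dong (2016), on a logarithmic scale.

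Section 2 recalls the setting. Section 3 treats the null distributions and Section 4 treats selection. The counterexamples are in Section 5, followed by a discussion in Section 6. Proofs are collected in the Appendix.

## 2. Review of the Setting and the Statistics

Throughout, $p$ is fixed and $\boldsymbol\Sigma=\mathrm{Var}(\mathbf X)$ is finite and positive definite. All statistics below are translation invariant, so we take $E(\mathbf X)=\mathbf 0$. The range of $Y$ is cut into fixed slices $J_1,\ldots,J_H$, with $H\ge2$. Put $R_h=I(Y\in J_h)$, $p_h=E(R_h)>0$ and $\mathbf U_h=E(\mathbf XR_h)$.

We call $\mathrm{Span}(\mathbf B)$ a dimension reduction space if $Y\perp\!\!\!\perp\mathbf X\mid\mathbf B^T\mathbf X$. As in Yu and Dong (2016), one such space, the central space, is assumed to lie in all the others. Let $\boldsymbol\beta\in\mathbb R^{p\times d}$ be a basis for it, and let $\mathbf e_i$ be the $i$th coordinate vector. The hyperplane $\mathbf e_i^\perp$ is a dimension reduction space exactly when it contains the central space, so

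$$
i\in\mathcal A^c\iff\mathbf e_i^T\boldsymbol\beta=\mathbf 0.\tag{2.1}
$$

On the scale of $\mathbf X$, their four conditions read as follows.

**(C1)** $E(\mathbf X\mid\boldsymbol\beta^T\mathbf X)$ is a linear function of $\boldsymbol\beta^T\mathbf X$.

**(C2)** $\mathrm{Var}(\mathbf X\mid\boldsymbol\beta^T\mathbf X)$ is nonrandom.

**(C3)** The vectors $\boldsymbol\Sigma^{-1}\mathbf U_1,\ldots,\boldsymbol\Sigma^{-1}\mathbf U_H$ span the central space.

**(C4)** For no nonzero $\mathbf v$ in the central space are $E(\mathbf v^T\mathbf X\mid Y)$ and $\mathrm{Var}(\mathbf v^T\mathbf X\mid Y)$ both constant.

They also assume that $E(\mathbf X\mid Y)$ and $E(\mathbf X\mathbf X^T\mid Y)$ have square integrable entries. We call this condition (M). Our two theorems use neither (M) nor (C4).

Let $E_n$ denote the average over an i.i.d. sample of size $n$. Put $\tilde{\mathbf X}=\mathbf X-E_n\mathbf X$, $\hat{\boldsymbol\Sigma}=E_n(\tilde{\mathbf X}\tilde{\mathbf X}^T)$, $\hat p_h=E_nR_h$, $\hat{\mathbf U}_h=E_n(\tilde{\mathbf X}R_h)$ and $\hat{\mathbf V}_h=E_n(\tilde{\mathbf X}\tilde{\mathbf X}^TR_h)$. We work on the event that $\hat{\boldsymbol\Sigma}$ is invertible and no slice is empty, whose probability tends to one. Suppressing the index $i$, let

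$$
a_h=\mathbf e_i^T\hat{\boldsymbol\Sigma}^{-1}\hat{\mathbf U}_h,\qquad
b_h=\mathbf e_i^T\hat{\boldsymbol\Sigma}^{-1}(\hat{\mathbf V}_h-\hat p_h\hat{\boldsymbol\Sigma})\hat{\boldsymbol\Sigma}^{-1}\mathbf e_i.
$$

The three statistics of Yu and Dong (2016) are

$$
T_i^{\rm SIR}=n\sum_h\frac{a_h^2}{\hat p_h},\qquad
T_i^{\rm SAVE}=n\sum_h\frac{(b_h-a_h^2/\hat p_h)^2}{\hat p_h},\qquad
T_i^{\rm DR}=n\sum_h\frac{2b_h^2+4a_h^2}{\hat p_h}.\tag{2.2}
$$

## 3. Null Distributions Based on Least Squares Residuals

Define

$$
\xi_i=\mathbf e_i^T\boldsymbol\Sigma^{-1}\mathbf X,\qquad
\hat\xi_i=\mathbf e_i^T\hat{\boldsymbol\Sigma}^{-1}\tilde{\mathbf X},\qquad
\sigma_i^2=E(\xi_i^2)>0.
$$

Directly from these definitions,

$$
E_n\hat\xi_i=0,\qquad E_n(\hat\xi_i\mathbf X)=\mathbf e_i=E(\xi_i\mathbf X).\tag{3.1}
$$

Thus $\xi_i$ and $\hat\xi_i$ are multiples of the population and sample least squares residuals of $X_i$ on $(1,\mathbf X_{-i})$. The quantities in (2.2) are sample covariances,

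$$
a_h=\mathrm{Cov}_n(\hat\xi_i,R_h),\qquad b_h=\mathrm{Cov}_n(\hat\xi_i^2,R_h).
$$

Let $\varepsilon_h=R_h-p_h-\mathbf U_h^T\boldsymbol\Sigma^{-1}\mathbf X$ be the population least squares residual of $R_h$ on $(1,\mathbf X)$.

**Lemma 1.** *Assume* (C1) *and* (C2), *and let $i\in\mathcal A^c$.*

(i) *We have $a_h=E_n(\xi_i\varepsilon_h)+o_P(n^{-1/2})$, where $\xi_i\varepsilon_h$ has mean zero and variance $\sigma_i^2E(\varepsilon_h^2)$. If $\varepsilon_h=0$ almost surely, then $a_h=0$ almost surely.*

(ii) *If $E(\xi_i^4)<\infty$, then $b_h=E_n\{(\xi_i^2-\sigma_i^2)(R_h-p_h)\}+o_P(n^{-1/2})$, where the variable being averaged has mean zero and finite variance.*

Let $\mathbf G_i$ and $\mathbf L_i$ be the $H$-vectors with entries

$$
g_{ih}=p_h^{-1/2}\xi_i\varepsilon_h,\qquad
\ell_{ih}=p_h^{-1/2}(\xi_i^2-\sigma_i^2)(R_h-p_h),\tag{3.2}
$$

and put $\mathbf W_i=(\mathbf L_i^T,\sqrt2\,\mathbf G_i^T)^T$. These are the vectors that Yu and Dong (2016) define through Fréchet derivatives, as we check at the end of the Appendix.

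**Theorem 1.** *Assume* (C1) *and* (C2). *If $i\in\mathcal A^c$ and $E(\xi_i^4)<\infty$, then*

$$
T_i^{\rm DR}\xrightarrow{D}2\sum_{h=1}^{2H}\omega_{ih}\chi_h^2(1),
$$

*where the $\omega_{ih}$ are the eigenvalues of $\mathrm{Cov}(\mathbf W_i)$ and the chi-square variables are independent.*

Since $|R_h-p_h|\ge\min(p_h,1-p_h)>0$, the matrix $\mathrm{Cov}(\mathbf W_i)$ exists only if $E(\xi_i^4)<\infty$. We therefore recover Theorem 1 of Yu and Dong (2016) whenever its conclusion has a meaning.

## 4. Consistency of the Maximum Ratio Criterion

Choose one of the three methods and sort its statistics as $T_{(1)}\ge\cdots\ge T_{(p)}$. Let $\hat q$ maximize $T_{(k)}/T_{(k+1)}$ over $1\le k<p$, and let $\hat{\mathcal A}$ consist of the indices of the $\hat q$ largest statistics. Ties are broken arbitrarily. To make the rule always defined, we read $t/0=\infty$ for $t>0$ and $0/0=1$. The rule never returns the empty set or the full set, so consistency is at issue only when $q=|\mathcal A|$ satisfies $1\le q<p$.

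**Theorem 2.** *Assume* (C1), (C2), (C3) *and $1\le q<p$. Then $P(\hat{\mathcal A}=\mathcal A)\to1$*

(a) *for SIR, with no further condition;*

(b) *for DR, if $E(\xi_i^4)<\infty$ for every $i\in\mathcal A^c$;*

(c) *for SAVE, if $0<\mathrm{Var}(\xi_i^2)<\infty$ for every $i\in\mathcal A^c$.*

The condition in (b) says exactly that the DR null weights exist. The condition in (c) says exactly that the SAVE null weights, the eigenvalues of $\mathrm{Cov}(\mathbf L_i)$, exist and are not all zero. Both hold if $\mathbf X$ has a density and finite fourth moments.

The hypotheses can also be traded against each other.

**Proposition 1.** *Theorem 2 remains true after any one of the following changes.*

(i) *For SAVE and DR, replace* (C3) *by* (C4) *with the slice label in place of $Y$.*

(ii) *For SIR, replace* (C2) *by the conditions that $E\|\mathbf X\|^4<\infty$ and that $\mathrm{Cov}(\mathbf G_i)\ne\mathbf 0$ for every $i\in\mathcal A^c$.*

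(iii) *For DR, replace $E(\xi_i^4)<\infty$ by $E|\xi_i|^{8/3}<\infty$, and assume that $E(\varepsilon_h^2)>0$ for some $h$.*

Parts (i) and (ii) are qualified versions of remarks that follow Theorem 2 in Yu and Dong (2016). Slicing enters (i) because the statistics see $Y$ only through its slice. The conditions in (ii) are those under which Cook (2004, Theorem 1) gives a nonzero limit, and we do not claim that remark without them.

## 5. Two Counterexamples

Take $p=3$ independent predictors and $Y=X_1$, with slices $(-\infty,0]$ and $(0,\infty)$. Then $\mathcal A=\{1\}$.

**Proposition 2.** *In both of the following cases the central space exists, and* (M) *and* (C1)–(C4) *hold.*

(i) *Let $X_1$ and $X_3$ be standard normal, and let $X_2$ have a $t$ distribution with $\alpha\in(2,8/3)$ degrees of freedom. For SAVE and for DR, $P(\hat{\mathcal A}=\{1,2\})\to1$.*

(ii) *Let $X_1\sim N(0,\lambda^2)$ and $X_2\sim N(0,1)$, and let $X_3=\pm1$ with equal probabilities. For SAVE and any sufficiently large fixed $\lambda$, $\liminf_nP(\hat{\mathcal A}=\{1,2\})\ge0.99$.*

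Thus the conditions in Theorem 2(b) and (c) cannot simply be deleted. In case (i), condition (M) gives no control over the tails of a predictor that is independent of $Y$. In case (ii), all moments exist, but one null statistic tends to zero and creates a second large ratio. Case (i) also shows that the exponent $8/3$ in Proposition 1(iii) cannot be lowered.

## 6. Discussion

The proof rests on two exact least squares identities, (A.2) and (A.3). They replace the five Fréchet derivatives and the von Mises remainder bound of the original argument. For active predictors, the two inequalities in (A.5) reduce SAVE and DR to SIR, so kernel matrices and exhaustiveness theorems are not needed. Theorems 1 and 2 use only the central limit theorem and laws of large numbers.

We have kept the dimension and the slices fixed, as in the original theorems. Slices chosen from the data, or a dimension that grows with $n$, would need further arguments.

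## Appendix: proofs

We use the Marcinkiewicz–Zygmund law of large numbers: if $E\zeta=0$ and $E|\zeta|^r<\infty$ with $1<r<2$, then $E_n\zeta=o(n^{1/r-1})$ almost surely (Durrett (2019, Section 2.5)). When $\mathbf X$ has fourth moments, Chebyshev's inequality can be used in its place. We drop the index $i$ from $\xi_i$, $\hat\xi_i$ and $\sigma_i$.

**Proof of Lemma 1.** Put $\mathbf S=(1,\mathbf X^T\boldsymbol\beta)^T$ and $\mathbf N=\mathbf X-E(\mathbf X\mid\mathbf S)$. Since $Y\perp\!\!\!\perp\mathbf X\mid\mathbf S$ and (C2) holds,

$$
E(\mathbf N\mid\mathbf S,Y)=\mathbf 0,\qquad E(\mathbf N\mathbf N^T\mid\mathbf S,Y)\text{ is nonrandom}.\tag{A.1}
$$

By (C1), $E(\mathbf X\mid\mathbf S)$ equals the least squares fit $\boldsymbol\Sigma\boldsymbol\beta(\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta)^{-1}\boldsymbol\beta^T\mathbf X$. Hence (2.1) gives $\xi=\mathbf e_i^T\boldsymbol\Sigma^{-1}\mathbf N$.

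(i) The population residual of $R_h$ on $\mathbf S$ is orthogonal to $\mathbf S$ and, by (A.1), to $\mathbf N$. It is therefore orthogonal to $(1,\mathbf X)$, and so equals $\varepsilon_h$. The sample residual of $R_h$ on $\mathbf S$ is then

$$
\hat\varepsilon_h=\varepsilon_h-\mathbf S^T\boldsymbol\gamma,\qquad
\boldsymbol\gamma=\{E_n(\mathbf S\mathbf S^T)\}^{-1}E_n(\mathbf S\varepsilon_h)=o_P(1).
$$

Because $\mathbf S$ does not involve $X_i$, (3.1) gives $E_n(\hat\xi\mathbf S)=\mathbf 0$. Also $E_n(\hat\varepsilon_h\mathbf S)=\mathbf 0$, and $\tilde{\mathbf X}-\mathbf N$ is linear in $\mathbf S$. Using the two orthogonality relations in turn,

$$
a_h=E_n(\hat\xi\hat\varepsilon_h)
=\mathbf e_i^T\hat{\boldsymbol\Sigma}^{-1}E_n(\mathbf N\hat\varepsilon_h)
=\mathbf e_i^T\hat{\boldsymbol\Sigma}^{-1}\{E_n(\mathbf N\varepsilon_h)-E_n(\mathbf N\mathbf S^T)\boldsymbol\gamma\}.\tag{A.2}
$$

By (A.1), $\mathbf N\varepsilon_h$ and $\mathbf N\mathbf S^T$ have mean zero and finite variances, so their averages are $O_P(n^{-1/2})$. The expansion follows because $\hat{\boldsymbol\Sigma}\to\boldsymbol\Sigma$ and $\boldsymbol\gamma\to\mathbf 0$ in probability. The mean and variance of $\xi\varepsilon_h$ follow from (A.1), and the last assertion from (A.2).

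(ii) Put $\mathbf F=(1,\mathbf X_{-i}^T)^T$ and $\kappa=(\hat{\boldsymbol\Sigma}^{-1})_{ii}/(\boldsymbol\Sigma^{-1})_{ii}$, so that $\kappa\to1$ in probability. The affine functions $\hat\xi/\kappa$ and $\xi$ have the same coefficient of $X_i$. Hence $\hat\xi/\kappa=\xi-\mathbf F^T\boldsymbol\delta$ for some $\boldsymbol\delta$, and $E_n(\hat\xi\mathbf F)=\mathbf 0$ forces $\boldsymbol\delta=\{E_n(\mathbf F\mathbf F^T)\}^{-1}E_n(\xi\mathbf F)$. For $R=1$ or $R=R_h$,

$$
\kappa^{-2}E_n(R\hat\xi^2)=E_n(R\xi^2)-2\boldsymbol\delta^TE_n(R\xi\mathbf F)+\boldsymbol\delta^TE_n(R\mathbf F\mathbf F^T)\boldsymbol\delta.\tag{A.3}
$$

By (A.1), $E(\xi\mid\mathbf S,Y)=0$ and $E(\xi^2\mid\mathbf S,Y)=\sigma^2$. Likewise $E(\xi\mathbf X\mid\mathbf S,Y)=E(\xi\mathbf N\mid\mathbf S,Y)$ is nonrandom, and so equals $\mathbf e_i$. Thus $E(R\xi\mathbf F)=\mathbf 0$. Hölder's inequality gives

$$
E\|\xi\mathbf F\|^{4/3}\le(E\xi^4)^{1/3}(E\|\mathbf F\|^2)^{2/3}<\infty.
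$$

Therefore $E_n(R\xi\mathbf F)$ and $\boldsymbol\delta$ are $o_P(n^{-1/4})$, and the last two terms of (A.3) are $o_P(n^{-1/2})$. It follows that

$$
b_h=\kappa^2\,\mathrm{Cov}_n(\xi^2,R_h)+o_P(n^{-1/2})
=\kappa^2E_n\{(\xi^2-\sigma^2)(R_h-p_h)\}+o_P(n^{-1/2}),\tag{A.4}
$$

where the second step uses $(E_n\xi^2-\sigma^2)(\hat p_h-p_h)=o_P(n^{-1/2})$. The variable in braces has mean zero and finite variance, so $\kappa^2$ may be replaced by $1$. ∎

**Proof of Theorem 1.** By Lemma 1 and the central limit theorem, the $2H$-vector with entries $(n/\hat p_h)^{1/2}b_h$ and $(2n/\hat p_h)^{1/2}a_h$ converges in distribution to $N(\mathbf 0,\mathrm{Cov}(\mathbf W_i))$. By (2.2), $T_i^{\rm DR}$ is twice its squared length. Diagonalizing the covariance matrix gives the result. ∎

**Proof of Theorem 2.** *Active predictors.* By the law of large numbers, each $T_i/n$ converges to a finite constant. If $i\in\mathcal A$, then (C3) and (2.1) give $\mathbf e_i^T\boldsymbol\Sigma^{-1}\mathbf U_h\ne0$ for some $h$, so the constant is positive for SIR. Moreover,

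$$
T_i^{\rm DR}\ge4T_i^{\rm SIR},\qquad
\frac{T_i^{\rm SAVE}}n\ge\Big\{\sum_h\Big(b_h-\frac{a_h^2}{\hat p_h}\Big)\Big\}^2=\Big(\frac{T_i^{\rm SIR}}n\Big)^2,\tag{A.5}
$$

by the Cauchy–Schwarz inequality and $\sum_hb_h=0$. Hence $\log T_i=\log n+O_P(1)$ for all three methods.

*Inactive predictors.* By Lemma 1 and (2.2), $T_i$ converges in distribution to the squared length of a centered normal vector. Its covariance is $\mathrm{Cov}(\mathbf G_i)$ for SIR, $\mathrm{Cov}(\mathbf L_i)$ for SAVE, and $2\,\mathrm{Cov}(\mathbf W_i)$ for DR. If this matrix is nonzero, the limit is almost surely positive, and $\log T_i=O_P(1)$.

For SAVE the matrix is nonzero by the assumption in (c). For SIR it vanishes only if every $\varepsilon_h$ does. In that case Lemma 1(i) makes all inactive statistics zero. With probability tending to one the only infinite ratio is then the $q$th, and we are done.

For DR, suppose the matrix vanishes. Then $\xi=\pm\sigma$ and $R_1=p_1+\boldsymbol\theta^T\mathbf X$ almost surely, with $\boldsymbol\theta\ne\mathbf 0$. As $\varepsilon_1$ is the residual of $R_1$ on $\mathbf S$, we have $\boldsymbol\theta\in\mathrm{Span}(\boldsymbol\beta)$, and we may take $\boldsymbol\theta$ as the first column of $\boldsymbol\beta$. Put $\mathbf c=\boldsymbol\Sigma^{-1}\mathbf e_i/\sigma$. The parity of the integer

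$$
p_1+(\boldsymbol\theta+\mathbf c)^T\mathbf X=R_1\pm1
$$

determines $R_1$, and hence $\boldsymbol\theta^T\mathbf X$. Replacing the column $\boldsymbol\theta$ by $\boldsymbol\theta+\mathbf c$ therefore gives a dimension reduction space of dimension at most $d$. It must be the central space, so $\mathbf c\in\mathrm{Span}(\boldsymbol\beta)$. Then $\xi=E(\xi\mid\mathbf S)=0$, a contradiction.

*The largest ratio.* In all remaining cases we have shown that

$$
\Delta=\max_i|\log T_i-I(i\in\mathcal A)\log n|=O_P(1).
$$

With probability tending to one, $4\Delta<\log n$. On this event the active statistics occupy the first $q$ ranks. The $q$th log ratio is at least $\log n-2\Delta>2\Delta$, and every other log ratio is at most $2\Delta$. Hence $\hat{\mathcal A}=\mathcal A$. ∎

The two theorems are now proved. What follows concerns only the variants, the counterexamples and the notation of Yu and Dong (2016).

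**Proof of Proposition 1.** (i) Condition (C3) was used only to exclude $T_i/n\to0$ for active $i$. If that happens, (A.5) and (2.2) give $\mathrm{Cov}(\xi,R_h)=\mathrm{Cov}(\xi^2,R_h)=0$ for all $h$. Now

$$
\xi_0=E(\xi\mid\mathbf S)=\mathbf e_i^T\boldsymbol\beta(\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta)^{-1}\boldsymbol\beta^T\mathbf X
$$

is a nonzero linear combination of $\boldsymbol\beta^T\mathbf X$. By (A.1), $E(\xi-\xi_0\mid Y)=0$ and $E(\xi^2-\xi_0^2\mid Y)$ is constant. So $\xi_0$ has the same mean and variance in every slice, contrary to the sliced form of (C4).

(ii) The expansion in Lemma 1(i) used (C2) only to give $\mathbf N\varepsilon_h$ and $\mathbf N\mathbf S^T$ finite variances. Fourth moments do the same, and the limit is nonzero by assumption.

(iii) For inactive $i$, Hölder's inequality now gives $E\|\xi\mathbf F\|^{8/7}<\infty$. Thus $\boldsymbol\delta$ and $E_n(R\xi\mathbf F)$ are $o_P(n^{-1/8})$, and (A.4) holds with remainder $o_P(n^{-1/4})$. Its main term is also $o_P(n^{-1/4})$, by the Marcinkiewicz–Zygmund law with $r=4/3$. Hence $T_i^{\rm DR}=o_P(n^{1/2})$. Also $1/T_i^{\rm DR}\le1/(4T_i^{\rm SIR})=O_P(1)$, since $\mathrm{Cov}(\mathbf G_i)\neq\mathbf 0$. The active statistics are still of exact order $n$. So the $q$th ratio divided by $n^{1/2}$ tends to infinity in probability, while all other ratios are $o_P(n^{1/2})$. ∎

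**Proof of Proposition 2.** We first show that $\mathrm{Span}(\mathbf e_1)$ is the central space. If $\mathrm{Span}(\mathbf B)$ is a dimension reduction space, then $X_1=f(\mathbf B^T\mathbf X)$ almost surely for some $f$. If this space omits $\mathbf e_1$, choose $\mathbf v$ with $\mathbf B^T\mathbf v=\mathbf 0$ and $v_1\ne0$. The set $\{\mathbf x:x_1=f(\mathbf B^T\mathbf x)\}$ is disjoint from its translate by $t\mathbf v$ for every $t\ne0$, so $\mathbf X$ and $\mathbf X+t\mathbf v$ have mutually singular laws.

This is impossible in case (i), where $\mathbf X$ has a positive density. In case (ii), take $t=2/v_3$ if $v_3\ne0$, and $t=1$ otherwise. Both laws then have a component with positive density on the plane $x_3=1$, again a contradiction. Conditions (M), (C1) and (C2) follow from independence and the normality of $X_1$. Conditions (C3) and (C4) hold because $Y=X_1$ and its two slice means differ.

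(i) The proof of Theorem 2, applied to single coordinates, gives $\log T_1=\log n+O_P(1)$ and $\log T_3=O_P(1)$. For $i=2$, independence gives $E\|\xi\mathbf F\|^2<\infty$, so (A.4) is still valid. The variable $\zeta=(\xi^2-\sigma^2)(R_h-1/2)$ is symmetric, and $P(|\zeta|>t)\sim Ct^{-\alpha/2}$ with $C>0$. For such a variable, $n^{1-2/\alpha}E_n\zeta$ converges in distribution to a nondegenerate symmetric stable law of index $\alpha/2$, which has a density (Durrett (2019, Section 3.8)). Since $a_h=O_P(n^{-1/2})$, both methods satisfy

$$
\log T_2=\rho\log n+O_P(1),\qquad\rho=4/\alpha-1\in(1/2,1).
$$

The two log ratios are $(1-\rho)\log n+O_P(1)$ and $\rho\log n+O_P(1)$. The second is larger with probability tending to one.

(ii) Start with $\lambda=1$. As before, $\log T_1=\log n+O_P(1)$ and $\log T_2=O_P(1)$. For $i=3$ we have $\xi^2=1$, while $\boldsymbol\delta$ and $E_n(R\xi\mathbf F)$ are $O_P(n^{-1/2})$. Thus (A.3) gives $b_h=O_P(n^{-1})$. As $a_h^2=O_P(n^{-1})$ too, $T_3=O_P(n^{-1})$. Hence $P(T_1>T_2>T_3)\to1$ and $T_1T_3/T_2^2=O_P(1)$.

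Multiplying $X_1$ by $\lambda$ divides $\hat\xi_1$ by $\lambda$ and leaves $\hat\xi_2$, $\hat\xi_3$ and the slice indicators unchanged. It therefore divides $T_1$ by $\lambda^4$ without changing $T_2$ or $T_3$. For large $\lambda$, it follows that $\liminf_nP(T_1/T_2<T_2/T_3)\ge0.99$. ∎

**Agreement of the weights.** With $\mathbf V_h=E(\mathbf X\mathbf X^TR_h)$ and $E(\mathbf X)=\mathbf 0$, the definitions in Yu and Dong (2016) are

$$
\begin{aligned}
p_h^{1/2}g_{ih}&=\mathbf e_i^T\boldsymbol\Sigma^{-1}(\mathbf U_h^*-\boldsymbol\Sigma^*\boldsymbol\Sigma^{-1}\mathbf U_h),\\
p_h^{1/2}\ell_{ih}&=\mathbf e_i^T\boldsymbol\Sigma^{-1}\{\mathbf V_h^*-p_h^{-1}(R_h-p_h)\mathbf V_h-p_h\boldsymbol\Sigma^*\}\boldsymbol\Sigma^{-1}\mathbf e_i,
\end{aligned}
$$

where $\boldsymbol\Sigma^*=\mathbf X\mathbf X^T-\boldsymbol\Sigma$, $\mathbf U_h^*=\mathbf X(R_h-p_h)-\mathbf U_h$ and $\mathbf V_h^*=\mathbf X\mathbf X^TR_h-\mathbf V_h-\mathbf X\mathbf U_h^T-\mathbf U_h\mathbf X^T$. For inactive $i$, (A.1) gives $E(\xi R_h)=0$ and $E(\xi^2R_h)=p_h\sigma^2$. The two right-hand sides become $\xi(R_h-p_h-\mathbf X^T\boldsymbol\Sigma^{-1}\mathbf U_h)$ and

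$$
(\xi^2R_h-p_h\sigma^2)-(R_h-p_h)\sigma^2-p_h(\xi^2-\sigma^2)=(\xi^2-\sigma^2)(R_h-p_h),
$$

in agreement with (3.2).
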